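# Zigzags and Common Ground: On the Sharp Sample Complexity of Consensus Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deliberation platforms must infer from a limited number of statements which range of opinions a community supports. Blair et al. (2026) model this as learning the interval of greatest expected net approval among $n$ voters, each of whom approves an interval. They show that $O\big(\frac{n^2}{\epsilon^2}\ln\frac{n}{\epsilon\delta}\big)$ sampled issues suffice. We determine the sample complexity for each electorate, including its leading constant. It is governed by an explicit quantity $\sigma$ that measures how the majority opinion alternates along the line. If $\sigma>0$, then $(2+o(1))\sigma^2\ln(1/\delta)/\epsilon^2$ samples are necessary for every learner and sufficient for Empirical Risk Minimization (ERM) as $\epsilon,\delta\to0$. If $\sigma=0$, then $O(n\ln(1/\delta)/\epsilon)$ samples suffice. We also determine the worst-case number of approval queries up to a constant factor.

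## 1 Introduction

Platforms such as Polis collect votes on short statements in order to locate areas of agreement. Statements and votes both cost participants time, so it matters how many of each are needed.

Blair et al. (2026) turn this into a learning problem. Issues are points on a line, drawn from an unknown distribution, and the learner seeks an interval of maximum expected net approval. Their main theorem, applied with accuracy $\epsilon/2$, shows that ERM is within $\epsilon$ of optimal with probability $1-\delta$ once the sample size satisfies

$$m\ \ge\ \frac{128n^2}{\epsilon^2}\Big(2\ln\frac{64en}{\epsilon}+\ln\frac{12e}{\delta}\Big).\tag{1}$$

General results already remove the term $\ln(n/\epsilon)$ (Talagrand, 1994; Li et al., 2001). The benchmark is therefore $O(n^2\ln(1/\delta)/\epsilon^2)$. Neither bound uses the fact that voters approve intervals, and neither distinguishes a united electorate from a divided one.

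Our contributions are as follows.

- **Matching bounds for each electorate.** We give explicit finite-sample bounds in which $n^2$ is replaced by a combinatorial quantity $\sigma^2$. The upper bound is for ERM. The lower bound holds for all learners and has the same leading constant.
- **The exact worst-case constant.** For large $n$, the hardest electorate requires $\big(\frac{69-11\sqrt{33}}{36}+o(1)\big)\,n^2\ln(1/\delta)/\epsilon^2$ samples. The constant is about $0.161$.
- **Optimal query complexity.** For small $\epsilon$ and fixed confidence, $\Theta(n^{3/2}/\epsilon)$ votes are necessary and sufficient. The standard reduction to agnostic learning uses order $n^2/\epsilon^2$. This answers the worst-case form of the active learning question of Blair et al.

### 1.1 A Concrete Example

Suppose that 100 residents discuss traffic policy, and that the spectrum consists of three adjacent ranges A, B and C. Ranges A and C are each approved by 69 residents.

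If only 39 approve B, the net approvals are $38,-22,38$. The best interval may be A, or C, or all three ranges, depending on how often each range comes up. The learner must estimate these frequencies precisely, and our parameter is $\sigma^2\approx775$. If 49 approve B, it falls to $\sigma^2\approx138$. If 50 approve B, taking all three ranges is always optimal and $\sigma^2=0$. Bound (1) treats all three cases alike, with $n^2=10{,}000$.

## 2 Problem Definition

Voter $c\in\{1,\dots,n\}$ approves an interval $I_c\subseteq\mathbb R$. Following Blair et al., we put

$$L_c(x)=2\cdot\mathbf 1\{x\in I_c\}-1,\qquad l(x)=\sum_c L_c(x).$$

The sample $S$ consists of $m$ independent draws from a distribution $P$. We write $Pf$ for the mean of $f$ and $P_mf$ for its sample average. Throughout,

$$\lambda=\sqrt{2\ln(1/\delta)}.$$

### 2.1 Objective Function and Regret

**Definition 2.1 (Regret).** The true and empirical scores of an interval $I$ are $\Phi(I)=P(l\mathbf 1_I)$ and $\hat\Phi_S(I)=P_m(l\mathbf 1_I)$. Its *regret* is $r(I)=\sup_J\Phi(J)-\Phi(I)$.

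We allow intervals of every type, including the empty one. The supremum is the same as over closed bounded intervals.

**Definition 2.2 (Sample Complexity).** Fix the voters. A learner *succeeds* if, for every $P$, it returns an interval of regret at most $\epsilon$ with probability at least $1-\delta$. Let $m^*$ be the least sample size at which some learner succeeds. The learner may be randomized and may know all the $I_c$.

### 2.2 Zigzags

**Definition 2.3 (Zigzag Variance).** A *zigzag* is a sequence $x_1<\dots<x_k$, with $k$ odd, such that $l(x_i)>0$ for odd $i$ and $l(x_i)<0$ for even $i$. Its *heights* are $a_i=|l(x_i)|$. The *zigzag variance* of the electorate is

$$\sigma^2=\max_{\text{zigzags}}\ \frac{\sum_i a_i-\min_i a_i}{\sum_i 1/a_i},$$

with $\sigma=0$ if there is no zigzag.

The maximum exists because $l$ is a step function. It is zero exactly when no issue with $l<0$ lies between two issues with $l>0$.

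## 3 Algorithms for Interval Selection

**Passive selection.** ERM returns any maximizer of $\hat\Phi_S$ among the empty set and the closed intervals with endpoints in $S$. The output then maximizes $\hat\Phi_S$ over all intervals. As Blair et al. observe, it can be found by sorting and running Kadane's maximum subarray algorithm (Bentley, 1984). Our only changes are to merge repeated issues and to permit the empty output. ERM does not need to know $\sigma$.

Call an interval *tidy* if each of its points with $l<0$ lies between two of its points with $l\ge0$. The ERM output is tidy, since a negative endpoint could be dropped to raise the score.

**Selection with few queries.** When votes must be requested, we use the following nonadaptive procedure, which asks each voter $q$ questions.

> **Algorithm 1 (Shifted grids).**
> 1. Sort the sample and set $G(u)=x_{(\lfloor mu\rfloor+1)}$ for $u\in[0,1)$.
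> 2. For each voter $c$, draw an independent uniform $U_c\in[0,1)$. Ask $c$ about $G((i+U_c)/q)$ for $i=0,\dots,q-1$.
> 3. Let $N(I)$ count the approving answers at issues in $I$. Use Kadane's algorithm to maximize $\tilde\Phi(I)=2N(I)/q-nP_m\mathbf 1_I$.

## 4 Theoretical Analysis

We begin with the constraint that interval voters place on $l$.

**Lemma 4.1.** *For odd $k$ and any $x_1<\dots<x_k$,*

$$\sum_i(-1)^{i-1}l(x_i)\le n.\tag{2}$$

*Let $\sigma_n$ be the largest value of $\sigma$ among electorates of size $n$, and let $\kappa=(69-11\sqrt{33})/72\approx0.0807$. Then $\kappa n^2-O(n)\le\sigma_n^2\le\kappa n^2$. Moreover, $\sigma_n=0$ if and only if $n\in\{1,2,4\}$.*

*Proof.* Each voter approves a consecutive run of the $x_i$, so $\sum_i(-1)^{i-1}L_c(x_i)\le 2-1=1$. Summing over voters gives (2). In particular, the heights of a zigzag sum to at most $n$.

For $k\ge5$, Cauchy–Schwarz bounds the ratio in Definition 2.3 by $n^2/25<\kappa n^2$. For $k=3$, let the two largest heights sum to $zn$. The ratio is at most

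$$\frac{zn}{\frac4{zn}+\frac1{(1-z)n}}=n^2\,\frac{z^2(1-z)}{4-3z}.$$

On $[0,1]$ the right side peaks at $z=(15-\sqrt{33})/12$, where it equals $\kappa n^2$.

Conversely, let $a_1,a_2,a_3$ be positive integers with the parity of $n$ and with sum at most $n$. Fix three points. Let $(n-a_2)/2$ voters approve all three, $(a_1+a_2)/2$ only the first, $(a_2+a_3)/2$ only the third, and the others none. This gives a zigzag with heights $a_1,a_2,a_3$. Rounding $(zn/2,\,(1-z)n,\,zn/2)$ down to the right parity yields $\kappa n^2-O(n)$. Finally, heights always have the parity of $n$, so a three-point zigzag is possible exactly when $n\notin\{1,2,4\}$. ∎

The next lemma is the core of the upper bound. It says that two nearly optimal intervals differ on a set of second moment at most about $\sigma^2$. It also confines all such differences, up to a small remainder, to a single set $T$.

**Lemma 4.2.** *Let $P$ be uniform on $(0,1)$, regard $l$ as a function on $(0,1)$, and let $I^*$ be an optimal interval.*

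*(a) Every interval $I$ satisfies $\int_{I\triangle I^*}l^2\le\sigma^2+2n\,r(I)$.*

*(b) There are sets $T$ and $D_\rho$, for $\rho>0$, with $\int_Tl^2\le\frac32\sigma^2$ and $\int_{D_\rho}l^2\le2n\rho$, such that $I\triangle I^*\subseteq T\cup D_\rho$ for every tidy $I$ with $r(I)\le\rho$.*

*Proof (sketch).* Let $Y(t)$ be the best score of an interval ending at $t$. The points where $Y$ crosses a given level form a zigzag, apart from a possible final downward crossing. At all levels outside a set of measure $r(I)$, the set $I\triangle I^*$ misses a point of this zigzag. Integrating over levels gives (a). The set $T$ collects the zigzags with at least three points. Appendix A has the full proof. ∎

**Theorem 4.3 (Sample Complexity).** *Fix any $n$ voter intervals, any $\epsilon>0$ and any $\delta\in(0,1)$. Write $z_+=\max(z,0)$.*

*1. ERM succeeds whenever*

$$m\ \ge\ \Big(\frac\sigma\epsilon+5\sqrt{\frac n\epsilon}\Big)^2\Big(\sqrt{2\ln\tfrac1\delta}+5\Big)^2 .$$

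*2. Every learner that succeeds has*

$$m\ \ge\ \Big(\frac\sigma\epsilon-2\sqrt{\frac n\epsilon}\Big)_+^2\Big(\sqrt{2\ln\tfrac1\delta}-3\Big)_+^2 .$$

*Proof (sketch).* For Part 1, we rescale the comparison between $I^*$ and each bad interval so that it has mean $-\epsilon$. Lemma 4.2(a) bounds the variances and Lemma 4.2(b) bounds the expected supremum. Bousquet's inequality then applies.

For Part 2, we place a distribution on an extremal zigzag so that at most four intervals tie for first place. Whichever of them the learner favours, a slight tilt of the distribution makes that choice wrong. Appendix B has the full proof. ∎

Combining the theorem with Lemma 4.1 gives the following.

**Corollary 4.4.** *Let $\epsilon\le n$ and $\delta\le0.01$.*

*(i) If $\epsilon\le\sigma^2/(16n)$, then $m^*=\Theta(\sigma^2\ln(1/\delta)/\epsilon^2)$ with absolute constants. As $\delta\to0$ and $n\epsilon/\sigma^2\to0$, at any relative speed,*

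$$m^*=(2+o(1))\,\frac{\sigma^2\ln(1/\delta)}{\epsilon^2}.$$

*(ii) If $\sigma=0$, then ERM succeeds with $O(n\ln(1/\delta)/\epsilon)$ samples. This covers every electorate with $n\in\{1,2,4\}$.*

*(iii) As $n\to\infty$, $\epsilon/n\to0$ and $\delta\to0$, the largest $m^*$ among electorates of size $n$ is*

$$\Big(\frac{69-11\sqrt{33}}{36}+o(1)\Big)\frac{n^2\ln(1/\delta)}{\epsilon^2}.$$

The gain over the log-free benchmark is thus a constant factor for the hardest electorates, and it is unbounded when $\sigma/n$ and $\epsilon/n$ tend to zero.

For a numerical comparison, take the experimental parameters of Blair et al., $n=100$ and $\epsilon=\delta=0.01$. Bound (1) asks for about $4.7\times10^{11}$ samples. Theorem 4.3 asks for at most $7.3\times10^8$ for any electorate, and at most $1.7\times10^7$ when $\sigma=0$.

The term $n/\epsilon$ cannot be removed for learners that, like ERM, see votes only on sampled issues. Let $\epsilon\le n/4$. Put mass $p=2\epsilon/n$ at $1$ and the rest at $0$. Either all voters approve $\{0\}$ or all approve $[0,1]$, so $\sigma=0$ in both cases. A successful learner must exclude $1$ in the first case and include it in the second. The cases look identical unless $1$ is sampled. Hence $(1-p)^m\le2\delta$, which gives $m\ge\frac n{4\epsilon}\ln\frac1{2\delta}$.

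## 5 Querying Voters

Now suppose that the voter intervals are hidden. The learner draws unlabelled issues, and a *query* $(c,x)$ returns $L_c(x)$. Let $B^*$ be the least query budget with which some randomized adaptive learner succeeds for all electorates of size $n$.

**Theorem 5.1 (Query Complexity).** *For $n\ge2400$, $\epsilon\le n/80$ and $\delta\le0.01$,*

$$B^*=\Theta\left(\min\left\{\frac{n^2\ln(1/\delta)}{\epsilon^2},\ \frac{n^{3/2}\sqrt{\ln(1/\delta)}}{\epsilon},\ \frac{n^2}{\epsilon}\right\}\right).$$

*The upper bound holds for every $n$. It is achieved with nonadaptive queries on $O(n^2\ln(1/\delta)/\epsilon^2)$ sampled issues, by a learner that estimates all interval scores simultaneously within $\epsilon/2$. The lower bound holds even if $P$ is known.*

*Proof (sketch).* In Algorithm 1, each voter contributes an independent centred error of size $O(1/q)$. These errors sum to $O(\lambda\sqrt n/q)$ uniformly over intervals. For the lower bound, the better of two regions is decided by voters whose narrow intervals can be found only by exhaustive search. Appendix C has the full proof. ∎

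The uniform convergence guarantee of Blair et al. can therefore be obtained with $O(\lceil\lambda\sqrt n/\epsilon\rceil)$ questions per voter. In their experiments, binary search needs only about 30 questions per voter when approval intervals are wide. Theorem 5.1 shows that no bound logarithmic in $1/\epsilon$ holds for arbitrary widths.

## 6 Related Work

The model and the reduction of ERM to a maximum subarray problem are due to Blair et al. (2026). Their analysis uses only the range and the pseudo-dimension of the function class, and they prove no lower bound.

Labelling each issue by a random voter turns the problem into agnostic classification. For that setting, Kontorovich and Pinelis (2019) obtain exact constants for the minimax expected excess risk. Mathiasen et al. (2026) obtain optimal rates in terms of the best achievable error, using an improper learner. That error does not capture $\sigma$: in the last case of Section 1.1 it is at least $0.31$, while $\sigma=0$.

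Ben-David et al. (2026) study deterministic binary labels, taking the worst case over labelling functions. Hendel and Feder (2024) derive error exponents for ERM at a fixed distribution from the competition between locally optimal hypotheses. We fix the weighted labelling and take the worst case over distributions.

Our upper bound uses the rescaling and peeling method of localized empirical process theory (Bartlett et al., 2005; Massart and Nédélec, 2006). The process $Y$ is the classical reflected walk of Lindley (1952). The new ingredients are the zigzag formula, Lemma 4.2 and the matching construction.

Randomly shifted grids are systematic sampling (Madow and Madow, 1944). Square-root savings from independent errors at many sites are known in distributed quantile estimation (Huang et al., 2011; Huang and Yi, 2014), and Algorithm 1 adapts that idea to approval queries. Our query lower bound uses the standard device of hidden, slightly biased coins, as do Ben-David et al. Springham et al. (2025) study queries to interval voters under a probabilistic preference model, with proportional committees as the goal.

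## 7 Conclusion and Future Work

The number of issues needed to find a consensus interval is governed by how the majority alternates along the spectrum, and ERM attains the optimal leading constant. Several questions remain.

**Fixed Confidence:** Our leading constant is exact as $\delta\to0$. For fixed small $\delta$, the bounds match only up to a constant factor.

**Queries for a Given Electorate:** Theorem 5.1 concerns the worst case. A finer bound would account for the widths of the voters' intervals.

**Higher Dimensions:** Lemma 4.2 relies on the order of the line, and we do not know its analogue for boxes or balls.

## A Proof of Lemma 4.2

Call a point positive or negative according to the sign of $l$. Define

$$F(t)=\int_0^tl,\qquad K(t)=-\min_{s\le t}F(s),\qquad Y=F+K,\qquad H=\max Y.$$

Then $H$ is the optimal score. The functions $F,K,Y$ are continuous and piecewise linear, with finitely many pieces. Apart from finitely many points, $Y'=l$ and $K'=0$ on $\{Y>0\}$, while $K'=-l\ge0$ on $\{Y=0\}$.

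An interval $I$ with endpoints $s\le t$ (take $s=t$ if it is empty) has regret

$$r(I)=Y(s)+\big(H-Y(t)\big)+\big(K(t)-K(s)\big).\tag{3}$$

All three terms are nonnegative, so they all vanish for $I^*$. The third term equals $\int_{I\cap\{Y=0\}}|l|$.

For all but finitely many $h\in(0,H)$, the level set $C_h=\{Y=h\}$ is finite. Its points are alternately positive (upward crossings) and negative (downward crossings), beginning with a positive one. We ignore the exceptional levels. Let $C_h^\circ$ be $C_h$ with its last point deleted if that point is negative. Then $C_h^\circ$ is a zigzag.

Changing variables on each linear piece gives, for measurable $\psi\ge0$,

$$\int_{\{Y>0\}}\psi\,|l|\,dx=\int_0^H\sum_{x\in C_h}\psi(x)\,dh.\tag{4}$$

Put $R_h=\sum_{x\in C_h^\circ}1/|l(x)|$. Applying (4) to $\psi=\mathbf 1\{l\ne0\}/|l|$, and using Definition 2.3, we get

$$\int_0^HR_h\,dh\le1,\qquad \sum_{C_h^\circ}|l|-\min_{C_h^\circ}|l|\le\sigma^2R_h.\tag{5}$$

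**Part (a).** Call $h$ *good* for $I$ if $Y(s)<h<Y(t)$. At a good level, both $I\cap C_h$ and $I^*\cap C_h$ are nonempty runs of consecutive points that begin and end at positive points. Both therefore lie in $C_h^\circ$. The two runs either share a point or are separated by a negative point that belongs to neither. In each case $I\triangle I^*$ misses a point of $C_h^\circ$, so (5) gives

$$\sum_{C_h\cap(I\triangle I^*)}|l|\le\sigma^2R_h.$$

At any other level this sum is at most $\sigma^2R_h+2n$, since we need only add back the smallest height and the deleted point. The levels that are not good have measure at most $Y(s)+H-Y(t)$.

On $\{Y=0\}$, the interval $I^*$ contributes nothing to $\int l^2$, and $I$ contributes at most $n(K(t)-K(s))$. Applying (4) with $\psi=|l|\mathbf 1_{I\triangle I^*}$, and then (5) and (3), proves (a).

**Part (b).** Let $T$ be the union of those $C_h^\circ$ that have at least three points. In such a zigzag the smallest height is at most a third of the total. Hence (4) and (5) give $\int_Tl^2\le\frac32\sigma^2$.

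Fix $\rho$, and let $\mathcal I_\rho$ be the family of tidy intervals with regret at most $\rho$. We place in $D_\rho$ all zeros of $l$, together with the null sets ignored in this argument. Those null sets do not depend on $I$.

*Positive points.* A positive point $x\notin T$ is the only positive point at its level $h=Y(x)$. If $\rho<h<H-\rho$, then (3) shows that $h$ is good for every $I\in\mathcal I_\rho$, so $x\in I\cap I^*$. Place all other positive points outside $T$ in $D_\rho$. By (4), they contribute at most $2\rho M$ to $\int l^2$, where $M=\max(0,\max l)$.

*Negative points.* Let $N$ be the set of negative points outside $T$. Each of them either has $Y=0$ or is the last point at its level. If the last crossing of level $h$ is downward and lies in $I$, then $h\ge Y(t)$. Thus every interval $I$ satisfies

$$\int_{I\cap N}|l|\le K(t)-K(s)+H-Y(t)\le r(I).\tag{6}$$

In particular, $I^*\cap N$ is null.

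A *valley* is a maximal interval on which $l<0$. Let $V_1,\dots,V_p$ be the valleys that meet some member of $\mathcal I_\rho$, and let $d_i=\max_{V_i}|l|$. A tidy interval contains every valley that it meets, so (6) gives $\int_{V_i\cap N}l^2\le d_i\rho$. Place the sets $V_i\cap N$ in $D_\rho$. The required inclusion now holds.

By tidiness and the maximality of valleys, there are points with $l\ge0$ before the first $V_i$, between consecutive ones, and after the last. Choose a highest point in each of these $p+1$ gaps and a deepest point in each $V_i$. Then (2) gives $M+\sum_id_i\le n$, an inequality that is trivial if $p=0$. Therefore

$$\int_{D_\rho}l^2\le2\rho M+\rho\sum_id_i\le2n\rho.\qquad∎$$

## B Proof of Theorem 4.3

We use two standard tools. The first is that, for bounded $g$,

$$\mathbb E\sup_J\,(P_m-P)(g\mathbf 1_J)\le4\sqrt{Pg^2/m},\tag{7}$$

where $J$ ranges over intervals. To see this, sort the sample and let $S_0=0,S_1,\dots,S_m$ be the partial sums of the values of $g$ multiplied by independent random signs. Symmetrization bounds the left side by

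$$\tfrac2m\mathbb E\max_{i\le j}(S_j-S_i)\le\tfrac4m\mathbb E\max_jS_j.$$

Lévy's inequality, $\Pr(\max_jS_j>y)\le2\Pr(S_m>y)$ for $y\ge0$, then gives $\mathbb E\max_jS_j\le\mathbb E|S_m|\le\sqrt{mPg^2}$.

The second tool is the inequality of Bousquet (2002). Let $Z=\sup_f(P_m-P)f$ over a countable class with $|f-Pf|\le b$ and $\operatorname{Var}f\le v$. Then, with probability at least $1-\delta$,

$$Z\le\mathbb EZ+\lambda\sqrt{\frac{v+2b\,\mathbb EZ}{m}}+\frac{b\lambda^2}{6m}.\tag{8}$$

### Part 1: Upper bound

*Reduction to the uniform distribution.* Write the samples as $G(u_i)$, where $G$ is the quantile function of $P$ and the $u_i$ are uniform on $(0,1)$. Replace every interval by its preimage under $G$. This preserves true and empirical scores and does not increase $\sigma$.

The largest true and empirical scores are also unchanged. Indeed, $l\circ G$ is constant on each fibre of $G$, so a partly covered fibre can be wholly added or wholly removed without lowering the score. The preimage of the ERM output is thus a tidy empirical maximizer with the same regret. It therefore suffices to treat tidy empirical maximizers under the uniform distribution.

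*Rescaling.* For each tidy $I$ with $r(I)>\epsilon$, let

$$f_I=\frac{\epsilon}{r(I)}\,l\,(\mathbf 1_I-\mathbf 1_{I^*}).$$

Let $Z$ be the supremum of $(P_m-P)f$ over these functions and the zero function. Endpoints that are rational or are discontinuities of $l$ give the same supremum, so (8) applies.

We have $Pf_I=-\epsilon$. If $I$ is an empirical maximizer, then also $P_mf_I\ge0$. Thus failure implies $Z\ge\epsilon$. Moreover $|f_I-Pf_I|\le2n$, and Lemma 4.2(a) gives $Pf_I^2\le\sigma^2+2n\epsilon$.

*Expected supremum.* For a set $D$, put

$$Z_D=\sup_J\,(P_m-P)\big(l\mathbf 1_D(\mathbf 1_J-\mathbf 1_{I^*})\big)\ \ge0.$$

The term involving $I^*$ has mean zero, so (7) gives $\mathbb EZ_D\le4(\int_Dl^2/m)^{1/2}$. If $4^j\epsilon<r(I)\le4^{j+1}\epsilon$ with $j\ge0$, then Lemma 4.2(b) gives

$$(P_m-P)f_I\le Z_T+4^{-j}Z_{D_{4^{j+1}\epsilon}\setminus T}.$$

Write $\bar\sigma=\sigma+5\sqrt{n\epsilon}$. Summing over $j$, we obtain

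$$\sqrt m\,\mathbb EZ\le4\sqrt{\tfrac32}\,\sigma+\sum_{j\ge0}4^{1-j}\sqrt{2n\,4^{j+1}\epsilon}=\sqrt{24}\,\sigma+16\sqrt{2n\epsilon}\le5\bar\sigma.$$

*Concentration.* The hypothesis is $\sqrt m\ge\bar\sigma(\lambda+5)/\epsilon$. It implies $\mathbb EZ\le\epsilon$ and $n\lambda/\sqrt m\le\sqrt{n\epsilon}/5$. Apply (8) with $b=2n$ and $v=\sigma^2+2n\epsilon$. With probability at least $1-\delta$,

$$Z\le\frac{5\bar\sigma}{\sqrt m}+\frac{\lambda}{\sqrt m}\Big(\sqrt{\sigma^2+6n\epsilon}+\frac{\sqrt{n\epsilon}}{15}\Big)<\frac{(5+\lambda)\bar\sigma}{\sqrt m}\le\epsilon.$$

Hence ERM succeeds.

### Part 2: Lower bound

We may assume $\sigma>2\sqrt{n\epsilon}$ and $\lambda>3$, since the claim is otherwise trivial. Take a zigzag $x_1<\dots<x_k$ that attains $\sigma^2$. Let $a_j$ be its smallest height, and put $\mu=1/\sum_ia_i^{-1}$. By (2),

$$\sigma^2=\mu\sum_{i\ne j}a_i\le\mu n.$$

Hence $\mu>4\epsilon$. Fix $\eta\in(\epsilon,\mu/4)$.

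*A distribution with few optima.* Call $A=\{1,\dots,j-1\}$ and $B=\{j+1,\dots,k\}$ the *arms*. Set $c_j=3$. For $i\ne j$, set

$$c_i=\mathbf 1\{i\text{ is first in its arm}\}+\mathbf 1\{i\text{ is last in its arm}\}.$$

Let $w_i=\tau+c_i\eta$, with $\tau$ chosen so that $\sum_iw_i/a_i=1$. Then $\mu-3\eta\le\tau\le\mu$, and so $\tau>\eta$. Define a distribution by $Q(x_i)=w_i/a_i$.

Identify each interval with the set of indices that it covers. Its score $\Phi_Q$ is $W_q-W_p$ for some $0\le p\le q\le k$, where $W_p=\sum_{i\le p}(-1)^{i-1}w_i$. We have $W_0=0$, and the other partial sums are as follows.

| | $0<p<j-1$ | $p=j-1$ | $p=j$ | $j<p<k$ | $p=k$ |
|---|---|---|---|---|---|
| $j$ even | $\eta$ or $\tau+\eta$ | $\tau+2\eta$ | $-\eta$ | $0$ or $\tau$ | $\tau+\eta$ |
| $j$ odd | $\eta$ or $\tau+\eta$ | $0$ | $\tau+3\eta$ | $2\eta$ or $\tau+2\eta$ | $\tau+3\eta$ |

For even $j$, the optimal intervals are $A$ and $B$. For odd $j$, they consist of $j$ together with neither, either or both arms. In both cases:

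- the family $\mathcal O$ of optimal intervals has at most four members;
- $\mathcal O$ is closed under the map $I\mapsto I'=I\triangle(A\cup B)$;
- every interval outside $\mathcal O$ has regret at least $\eta$.

*Tilting.* For $I\in\mathcal O$, let $g_I=l(\mathbf 1_{I'}-\mathbf 1_I)$. Then $Qg_I=0$ and

$$\nu^2:=Qg_I^2=\sum_{i\ne j}w_ia_i\ \ge\ \tau\sum_{i\ne j}a_i=\sigma^2\tau/\mu.$$

Put $\theta=\eta/\nu^2$ and $\beta=\eta/\tau<1$. Since $|\theta g_I|\le\beta$, the measure $P_I=(1+\theta g_I)Q$ is a probability distribution. For every interval $J$,

$$\Phi_{P_I}(I')-\Phi_{P_I}(J)=\Phi_Q(I')-\Phi_Q(J)+\theta\,Q\big[l^2(\mathbf 1_{I'}-\mathbf 1_I)(\mathbf 1_{I'}-\mathbf 1_J)\big].$$

The last integrand is pointwise nonnegative, and the last term equals $\eta$ when $J=I$. So under $P_I$, the interval $I$ and all intervals outside $\mathcal O$ have regret at least $\eta>\epsilon$.

*Change of measure.* Let $E_I$ be the event that the learner returns $I$ or an interval outside $\mathcal O$. These events cover all outcomes, so some $E_I$ has probability at least $1/4$ when the sample is drawn from $Q$. For a successful learner, the same event has probability at most $\delta$ under $P_I$.

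The log-likelihood ratio of $Q$ to $P_I$ is $\Lambda=-\sum_{x\in S}\ln(1+\theta g_I(x))$. For $|z|\le\beta$,

$$-\ln(1+z)\le-z+\frac{z^2}{2(1-\beta)^2},\qquad|\ln(1+z)|\le\frac{|z|}{1-\beta}.$$

Let $y=\sqrt m\,\eta/(\nu(1-\beta))$. Under $Q$, the variable $\Lambda$ has mean at most $y^2/2$ and variance at most $y^2$. By Chebyshev's inequality, it exceeds $y^2/2+3y$ with probability at most $1/9$. Therefore

$$\delta\ge\mathbb E_Q[e^{-\Lambda}\mathbf 1_{E_I}]\ge\Big(\frac14-\frac19\Big)e^{-y^2/2-3y}\ge e^{-(y+3)^2/2},$$

and so $y\ge\lambda-3$.

Since $\nu\ge\sigma\sqrt{\tau/\mu}\ge\sigma\tau/\mu$, we have $\nu(1-\beta)\ge\sigma(\tau-\eta)/\mu\ge\sigma(1-4\eta/\mu)$. Letting $\eta\downarrow\epsilon$ gives

$$\sqrt m\ge(\lambda-3)\Big(\frac\sigma\epsilon-\frac{4\sigma}\mu\Big).$$

Finally, $4\sigma/\mu\le4n/\sigma\le2\sqrt{n/\epsilon}$. ∎

## C Proof of Theorem 5.1

We use three published inequalities.

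- **Bounded differences** (McDiarmid, 1989). Suppose a function of $N$ independent variables changes by at most $b$ when one variable changes. Then it exceeds its mean by more than $b\sqrt{N\ln(1/\delta)/2}$ with probability at most $\delta$.
- **DKW** (Massart, 1990). For independent uniform $U_c$, let $\Delta_k=\sup_{z\in[0,1]}|\sum_{c\le k}(\mathbf 1\{U_c<z\}-z)|$. Then $\Pr(\Delta_k>y)\le2e^{-2y^2/k}$, and hence $\mathbb E\Delta_k^2\le k$.
- **Bretagnolle–Huber** (see Tsybakov, 2009, Chapter 2). The two error probabilities of any test between two distributions sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is their Kullback–Leibler divergence.

### Part 1: Upper bound

Apply (7) and bounded differences to $g=\pm l$. For some $m=O(n^2\lambda^2/\epsilon^2)$, with probability at least $1-\delta/2$,

$$\sup_I|\hat\Phi_S(I)-\Phi(I)|\le\epsilon/4.\tag{9}$$

*Case $\epsilon>\lambda\sqrt n$.* The minimum in the theorem is then of order $n^2\lambda^2/\epsilon^2$. Ask one independent, uniformly random voter $c$ about each sampled issue $x$, and use $nL_c(x)$ in place of $l(x)$. This has conditional mean $l(x)$ and absolute value $n$, so the proofs of (7) and (9) apply unchanged. Maximizing the estimated score therefore succeeds with $m$ queries.

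*Case $\epsilon\le\lambda\sqrt n$.* Run Algorithm 1 and condition on $S$. Write $G^{-1}(I_c)=[\alpha_c,\beta_c)$. The number of grid points $(i+U_c)/q$ in $[0,t)$, minus $qt$, equals

$$e_c(t)=\mathbf 1\{U_c<\{qt\}\}-\{qt\},$$

where $\{qt\}$ is the fractional part. If $G^{-1}(I)=[s,t)$, then $\tilde\Phi(I)-\hat\Phi_S(I)=\frac2q(X(t)-X(s))$, where

$$X(t)=\sum_{c:\,\alpha_c\le t}\big(e_c(t)-e_c(\alpha_c)\big)-\sum_{c:\,\beta_c\le t}\big(e_c(t)-e_c(\beta_c)\big).$$

Number the voters in increasing order of $\alpha_c$. For every $t$, the first sum has absolute value at most

$$\max_k\Delta_k+\max_k\Big|\sum_{c\le k}e_c(\alpha_c)\Big|.$$

The sequence $\Delta_k$ is a submartingale, being a supremum of absolute values of martingales. The sums $\sum_{c\le k}e_c(\alpha_c)$ form a martingale with variance at most $n/4$. Doob's $L^2$ inequality therefore bounds the expectation of the last display by $2\sqrt n+\sqrt n$. Ordering the voters by $\beta_c$ gives the same bound for the second sum. Hence $W=\sup_{s\le t}|X(t)-X(s)|$ has mean at most $12\sqrt n$.

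Voter $c$ contributes to $X(t)-X(s)$ the centred number of grid points in a fixed half-open interval. That number takes at most two values, and they are consecutive. So $W\le n$, and changing one $U_c$ changes $W$ by at most $1$. With probability at least $1-\delta/2$,

$$W\le\bar W:=\min\Big\{n,\ 12\sqrt n+\sqrt{\tfrac n2\ln\tfrac2\delta}\Big\}.$$

Take $q=\lceil8\bar W/\epsilon\rceil$. Together with (9), this gives $\sup_I|\tilde\Phi(I)-\Phi(I)|\le\epsilon/2$, so the regret is at most $\epsilon$. The number of queries is $nq=O(\min\{n^2,n^{3/2}\lambda\}/\epsilon)$, which is the claimed order in this case.

### Part 2: Lower bound

Let $k=\lfloor n/4\rfloor$, so that $k\ge600$ and $\epsilon\le k/16$. When $\lambda^2\ge k/64$, the claimed bound is $\Theta(n^2/\epsilon)$, and we may raise $\delta$ to $e^{-k/128}\le0.01$. So assume $\lambda^2\le k/64$. Set

$$d=\Big\lceil\frac{\lambda\sqrt k}{2\epsilon}\Big\rceil,\qquad\gamma=\frac{4d\epsilon}k.$$

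Then $2\lambda/\sqrt k\le\gamma\le2\lambda/\sqrt k+4\epsilon/k\le1/2$.

*The instance.* Let $P$ put mass $1/2$ at $0$ and mass $1/(4d)$ at each of $\pm1,\dots,\pm d$. The voters are as follows.

- There are $\lceil n/2\rceil-k$ voters who approve $[-d,d]$.
- There are $k$ who approve $[-d,-1]$, and $k$ who approve $[1,d]$.
- There are $k$ *hidden* voters. Hidden voter $c$ approves only the point $\xi_cp_c$, where $p_c$ is uniform on $\{1,\dots,d\}$ and $\xi_c=\pm1$. All these variables are independent.
- Any remaining voters approve nothing in $[-d,d]$.

We compare two hypotheses: all signs $\xi_c$ have mean $\gamma$, or all have mean $-\gamma$.

*A successful learner gives a test.* Let $b=2\lceil n/2\rceil-n\in\{0,1\}$, and let $N_+$ and $N_-$ count the hidden voters on each side of $0$. Every nonzero support point has $l\ge0$. The two sides have scores $b/4+N_\pm/(2d)$. The origin has score $b/2-k$, which cancels at least the whole score of either side. So an interval can beat the worse side only if it lies entirely on the better side.

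By Hoeffding's inequality, with probability at least $1-e^{-\gamma^2k/8}\ge1-\delta$, the difference $N_+-N_-$ has the sign of the hypothesis and has absolute value greater than $\gamma k/2=2d\epsilon$. The scores of the two sides then differ by more than $\epsilon$. The side on which the output lies thus identifies the hypothesis with error at most $2\delta$. By Bretagnolle–Huber, the two laws of the transcript satisfy

$$\mathrm{KL}\ge\ln\frac1{8\delta}\ge\frac{\lambda^2}4.$$

*Queries reveal little.* Strengthen each query $(c,x)$ to a hidden voter so that it reveals whether $p_c=|x|$ and, if so, also reveals $\xi_c$. In that case we say that $c$ is *found*. This change can only increase the divergence.

Given the past, the position of an unfound voter is uniform on the values not yet excluded, under both hypotheses. So only newly revealed signs contribute to the chain rule for divergence. Each contributes $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$.

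Let the query budget be $B$. A query to an unfound voter who has received fewer than $d/2$ earlier queries finds that voter with probability at most $2/d$. At most $2B/d$ voters receive $d/2$ or more queries. The expected number of voters found is therefore at most $4B/d$. Hence $\lambda^2/4\le12\gamma^2B/d$, that is,

$$B\ge\frac{k^2\lambda^2}{768\,d\,\epsilon^2}.$$

Since $d\le\max\{2,\lambda\sqrt k/\epsilon\}$, we conclude that $B=\Omega\big(\min\{n^2\lambda^2/\epsilon^2,\ n^{3/2}\lambda/\epsilon\}\big)$. ∎
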